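# How Many Instances Does a Multi-Class Margin Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suehiro turns $k$-class margin classification into one-class multiple-instance learning with bags of $k-1$ instances, and describes the reformulation as redundant. We ask whether any instance can be spared. We allow arbitrary maps of examples and hypotheses into a Hilbert space, and measure the norm needed to preserve the decisions made with margin $\gamma$. With $k-1$ instances this norm is $O(1/\gamma)$. We prove that, for fixed $k$, it becomes $\exp(\Theta(\log^2(1/\gamma)))$ for every smaller bag size. For $k-1\le\gamma^{-1/10}$, we determine the least bag size available with a given norm, up to a factor $O(\log^2k)$.

## 1 Introduction

The margin of a linear $k$-class classifier contains a maximum over $k-1$ wrong labels. Suehiro [14] reads it as the score of a bag with one instance per wrong label. Multi-class learning (MCL) then becomes one-class multiple-instance learning (OCMIL), and inherits its generalization bounds. Apart from the sample size, these bounds depend on two quantities: the bag size, and the norms relative to the margin.

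We ask how these two quantities trade against each other. A kernel can merge several comparisons into one instance. It is therefore conceivable that two instances, or $\log k$, or at least $k-2$, suffice at a moderate price in norm.

Let $M(k,b,\gamma)$ be the least norm with which bags of size $b$ reproduce all decisions of margin $\gamma$ (Definition 1). Put $m=k-1$. Suehiro's construction gives $M(k,m,\gamma)\le\sqrt2/\gamma$. For small $\gamma$ and $b<m\le\gamma^{-1/10}$, we prove

$$
\frac{m-b}{64\,b\ln(4m)}\,\ln^2\frac1\gamma\;\le\;\ln M(k,b,\gamma)\;\le\;C\,\frac mb\,\ln\frac{2m}{b}\,\ln^2\frac1\gamma. \tag{1}
$$

The difficulty is the lower bound for $b\ge2$. An error only has to be noticed by *some* instance, and this condition is not convex in the scores. Averaging and linear programming duality, the usual tools for a single halfspace, do not apply directly. We proceed in two steps. First, Ramsey's theorem and concentration turn an arbitrary reformulation into $b$ polynomials. Second, we find a point at which all these polynomials are dominated by single monomials, so that their signs are parities.

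Our contributions are the following.

- For fixed $k$, the least bag size with norm polynomial in $1/\gamma$ is exactly $k-1$. Dropping even one instance costs $\exp(\Theta(\log^2(1/\gamma)))$.
- We find the least bag size for each norm budget, up to logarithms of $k$.
- Some restriction on $k$ is necessary: bags of size $O(\gamma^{-2})$ with norm $O(1/\gamma)$ suffice for any number of classes.

## 2 Related works

### 2.1 MIL

Sabato and Tishby [12] proved the multiple-instance learning (MIL) bounds used in [14]. Suehiro and Takimoto [15] extended the reformulation to a general reduction scheme. These works construct and analyze bags, but do not ask how small the bags of a reduction can be.

### 2.2 MCL and intersections of halfspaces

The case $b=1$ asks for a kernel that makes an intersection of halfspaces a single halfspace. Beigel, Reingold and Spielman [2] merged threshold functions using Newman's rational approximation [10]. Klivans and Servedio [9] applied this to margins. For $k$ classes, Beygelzimer et al. [3] obtained norm $2^{\tilde O(k\log^2(1/\gamma))}$. Our upper bound in (1) is this known construction applied to groups of labels.

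Sherstov [13] showed that the intersection of two majorities has threshold degree $\Omega(\log n)$. Bun, Mande and Thaler [5] proved a corresponding quasi-polynomial bound on sign-rank. Bun and Juvekar [4] recently showed that unbounded-error communication is not closed under intersection. In these results the target is a single halfspace.

Our first step borrows an idea from Fang, Hambardzumyan, Harms and Hatami [6]. They make arbitrary queries symmetric by combining Ramsey's theorem with the absence of large greater-than matrices.

### 2.3 Polynomial inequalities

In the theory of Bröcker and Scheiderer, it is classical that an orthant of $\mathbb R^m$ cannot be described *exactly* by fewer than $m$ polynomial inequalities (see [1, 7] for polyhedra). One proof passes to infinitely separated scales, where each polynomial has the sign of a monomial, and then counts parities. A margin removes those scales, and a single inequality becomes sufficient. Our second step is a quantitative replacement for that proof. It uses the maximal-term method of Wiman and Valiron [8]. Domination by one monomial is called lopsidedness in [11].

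## 3 Settings

We write $\Gamma=\ln(1/\gamma)$ and assume $0<\gamma\le\gamma_0$, where $\gamma_0$ is a small absolute constant. The letter $C$ denotes absolute constants. For a polynomial $P$, the sum of the absolute values of its coefficients is $\|P\|_1$.

### 3.1 Multi-class learning problem

Inputs $x$ lie in the unit ball of $\ell_2$, and labels lie in $[k]$. A hypothesis is $W=(w_1,\dots,w_k)$ with $\sum_j\|w_j\|^2\le1$. Its margin is

$$
\mu_W(x,y)=\langle w_y,x\rangle-\max_{j\ne y}\langle w_j,x\rangle .
$$

This is the Multi-class SVM class of [14], normalized so that $\gamma=\rho/(r\Lambda)$.

### 3.2 Reformulation as OCMIL

All bags in OCMIL are negative. The margin of a vector $v$ on a bag $B$ is $-\max_{z\in B}\langle v,z\rangle$.

**Definition 1.** A *reformulation with bag size $b$ and cost $M$* assigns to each $W$ a vector $v_W$ of norm at most $M$ in some Hilbert space. It assigns to each $(x,y)$ a bag $B_{x,y}$ of $b$ vectors, not necessarily distinct, in the unit ball of that space. We require

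$$
\begin{aligned}
\mu_W(x,y)\ge\gamma&\ \Longrightarrow\ -\max_{z\in B_{x,y}}\langle v_W,z\rangle\ge1,\\
\mu_W(x,y)\le-\gamma&\ \Longrightarrow\ -\max_{z\in B_{x,y}}\langle v_W,z\rangle\le-1.
\end{aligned}
$$

The infimum of the possible costs is $M(k,b,\gamma)$.

The maps need not be linear, continuous or computable. Our lower bound holds under an even weaker requirement. Call $g,g'\in\mathbb R^b$ *$\theta$-opposed* if, for some $i$, one of $g_i,g'_i$ is at least $\theta$ and the other is at most $-\theta$.

**Definition 2.** A *separating family of size $b$ and cost $M$* consists of functions

$$
G_i(W,x)=\langle u_i(W),z_i(x)\rangle,\qquad \|u_i(W)\|\le M,\quad\|z_i(x)\|\le1,\quad i\in[b],
$$

such that $G(W,x)$ and $G(W',x')$ are $1$-opposed whenever $\mu_W(x,k)\ge\gamma$ and $\mu_{W'}(x',k)\le-\gamma$.

Listing the instances of each $B_{x,k}$ in any order turns a reformulation into a separating family of the same size and cost. Every separating family has $M\ge1$.

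## 4 Reformulations with small bags

### 4.1 Merging labels

**Proposition 1.** For $1\le s\le k-1$, there is a reformulation with bag size $\lceil(k-1)/s\rceil$ and cost at most $k\exp(Cs\ln(2s)\Gamma^2)$.

*Proof.* Let $\ell=\lceil\log_2(\sqrt2/\gamma)\rceil$ and $h=\lceil\log_9(2s)\rceil$, and put

$$
Q(t)=\prod_{l=0}^{\ell}(1+2^lt)^{2h}.
$$

For $t\ge0$ we have $0\le Q(-t)\le Q(t)$ and $Q(t)\ge1$. For $t\in[\gamma/\sqrt2,1]$, some $2^lt$ lies in $[1,2]$, so $Q(-t)\le9^{-h}Q(t)\le Q(t)/(2s)$.

For each $y$, split the other labels into $\lceil(k-1)/s\rceil$ groups $S$ of size at most $s$. Put $t_j=\langle(w_y-w_j)/\sqrt2,x\rangle$ and

$$
P_S=4\prod_{j\in S}Q(t_j)-4\sum_{j\in S}Q(-t_j)\prod_{j'\in S\setminus\{j\}}Q(t_{j'})-1 .
$$

If $t_j\ge\gamma/\sqrt2$ for all $j\in S$, then $P_S\ge1$. If $t_j\le0$ for some $j\in S$, then $P_S\le-1$. The degree of $P_S$ is at most $d=2hs(\ell+1)$, and

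$$
\|P_S\|_1\le5(s+1)2^{hs(\ell+1)(\ell+2)}.
$$

Let $\Phi(x)=(d+1)^{-1/2}\bigoplus_{a=0}^dx^{\otimes a}$. Since $\|w_y-w_j\|\le\sqrt2$, expanding into monomials gives $P_S=\langle v_{y,S},\Phi(x)\rangle$ with $\|v_{y,S}\|\le\sqrt{d+1}\,\|P_S\|_1$.

Let $v_W$ be the direct sum of these vectors, of which there are at most $k^2$. The bag of $(x,y)$ contains, for each $S$, the vector $-\Phi(x)$ placed in the summand $(y,S)$. Its margin is $\min_SP_S$. ∎

### 4.2 Very many classes

**Proposition 2.** For every $k$, bag size $b=\lceil16/\gamma^2\rceil+2$ is attainable with cost $16/\gamma$.

*Proof.* For $k\le b$, use [14]. Otherwise, list the $b$ classes with the largest $\|w_j\|$ as $\pi(1),\dots,\pi(b)$. Call a class light if $\|w_j\|\le\gamma/4$. All unlisted classes and at least two listed classes are light. Put

$$
G_i=\langle w_y,x\rangle-\langle w_{\pi(i)},x\rangle+\gamma\mathbf 1[\pi(i)=y].
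$$

If $\mu_W(x,y)\ge\gamma$, then every $G_i\ge\gamma$. If $\mu_W(x,y)\le-\gamma$, some class beats $y$ by $\gamma$. Either that class is listed, or it is light and a listed light class other than $y$ beats $y$ by $\gamma/2$. Thus some $G_i\le-\gamma/2$.

Let $e_j$ be the standard basis of $\mathbb R^k$. The vector $(W,(w_{\pi(i)})_i,(\gamma e_{\pi(i)})_i)$ has norm at most $\sqrt{21}$. Each $G_i$ is its inner product with a vector of norm at most $\sqrt3$ that depends only on $(x,y,i)$. Negating and rescaling these vectors gives cost $2\sqrt{63}/\gamma$. ∎

## 5 Connection between OCMIL and polynomial inequalities

### 5.1 Equality patterns

For $\alpha,\beta\in\mathbb N^n$, let $\varepsilon(\alpha,\beta)\in\{0,1\}^n$ indicate the coordinates in which $\alpha$ and $\beta$ agree.

**Lemma 3.** Let $G_i(\alpha,\beta)=\langle u_i(\alpha),z_i(\beta)\rangle$ for $i\in[b]$, with $\|u_i\|\le M$ and $\|z_i\|\le1$. There are multilinear polynomials $g_1,\dots,g_b$ with $\|g_i\|_1\le M$ such that, for every $\varepsilon\in\{0,1\}^n$, the vector $g(\varepsilon)$ lies in the closure of $\{G(\alpha,\beta):\varepsilon(\alpha,\beta)=\varepsilon\}$.

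*Proof.* Let $\omega(\alpha,\beta)\in\{<,=,>\}^n$ be the coordinatewise order pattern.

*Step 1: reduction to order patterns.* Fix $q\ge2$. A set $\{p_1<\dots<p_{2n}\}\subset\mathbb N$ and a pattern $\omega$ determine a pair $(\alpha,\beta)$. We take $(\alpha_l,\beta_l)$ to be $(p_{2l-1},p_{2l})$, $(p_{2l-1},p_{2l-1})$ or $(p_{2l},p_{2l-1})$ when $\omega_l$ is $<$, $=$ or $>$, respectively.

Color the set by the $3^nb$ integers $\lfloor qG_i(\alpha,\beta)\rfloor$. There are finitely many colors. By Ramsey's theorem, some infinite set $\{h_1<h_2<\cdots\}$ has all its $2n$-subsets of one color.

Let $S_l=\{h_{2s}:(l-1)q<s\le lq\}$. Every pair $\alpha,\beta\in\prod_lS_l$ arises from one of those subsets: when $\alpha_l=\beta_l=h_{2s}$, take $p_{2l}=h_{2s+1}$. On these pairs, $G$ is therefore within $1/q$, in each coordinate, of a function $f^{(q)}(\omega)$.

Let $f$ be a subsequential limit of $f^{(q)}$. Each $f(\omega)$ is a limit of values of $G$ with pattern $\omega$.

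Fix $i$, and let $F_q=(f_i(\omega(\alpha,\beta)))_{\alpha,\beta\in[q]^n}$. This matrix is an entrywise limit of submatrices of $G_i$. The trace norm satisfies $\|UZ^\top\|_{\rm tr}\le\|U\|_F\|Z\|_F$. Hence

$$
\text{every }R\times R\text{ submatrix of }F_q\text{ has trace norm at most }MR. \tag{2}
$$

*Step 2: removal of the order.* Suppose that $\omega$ and $\omega'$ differ in just one position, where they are $<$ and $>$. Fixing the other coordinates gives a $q\times q$ submatrix with $f_i(\omega)$ above the diagonal and $f_i(\omega')$ below it.

By Hilbert's inequality, the matrix with zero diagonal and other entries $1/(s'-s)$ has operator norm at most $\pi$. Pairing the two matrices and using (2), we obtain

$$
|f_i(\omega)-f_i(\omega')|\sum_{1\le s<s'\le q}\frac1{s'-s}\le\pi Mq .
$$

The sum is asymptotic to $q\ln q$, so $f_i(\omega)=f_i(\omega')$. Thus $f_i$ depends only on the equality pattern. Write it as $g_i(\varepsilon)=\sum_{T\subseteq[n]}c_T\prod_{l\in T}\varepsilon_l$.

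*Step 3: the coefficients.* We have $F_q=\sum_Tc_TE_T$, where $E_T$ is the tensor product of identity matrices in the positions of $T$ and all-ones matrices elsewhere.

For $U\subseteq[n]$, take the tensor product of $\mathbf 1^\perp$ in the positions of $U$ and $\mathbb R\mathbf 1$ elsewhere. This subspace has dimension $(q-1)^{|U|}$, and $F_q$ acts on it as the scalar $\sum_{T\supseteq U}c_Tq^{n-|T|}$. Consequently $q^{-n}\|F_q\|_{\rm tr}\to\sum_U|c_U|$. By (2), $\|g_i\|_1\le M$. ∎

### 5.2 Specialized MCL setting

**Lemma 4.** Suppose that a separating family of size $b$ and cost $M$ exists. Let $m\le k-1$, $\delta=16m\gamma\le1$ and $D=\lceil\log_2(8M)\rceil$. There are real polynomials $P_1,\dots,P_b$ in $m$ variables with

$$
\deg P_i\le D,\qquad\|P_i\|_1\le2M,\qquad|P_i(0)|\ge1/8,
$$

such that $P(t)$ and $P(t')$ are $\frac12$-opposed whenever $t\in[\delta,1]^m$, $t'\in[-1,1]^m$ and $\min_jt'_j\le-\delta$.

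*Proof.* Let $\ell$ be large. Put $n=m\ell$ and split $[n]$ into blocks $I_1,\dots,I_m$ of size $\ell$. Let $\phi_0$ and $\phi_{l,s}$, for $l\in[n]$ and $s\in\mathbb N$, be distinct standard basis vectors. For $\alpha,\beta\in\mathbb N^n$, define $x_\beta$ and $W_\alpha$ by

$$
x_\beta=\frac{\phi_0}{\sqrt2}+\frac1{\sqrt{2n}}\sum_{l=1}^n\phi_{l,\beta_l},\qquad
w_j=\frac1{\sqrt{2n}}\sum_{l\in I_j}\phi_{l,\alpha_l}\ \ (j\le m),\qquad
w_k=\frac{\sqrt2}{8m}\phi_0 .
$$

All other $w_j$ are zero. The norm constraints hold. If $\bar\varepsilon_j$ is the average of $\varepsilon(\alpha,\beta)$ over $I_j$, then

$$
\mu_{W_\alpha}(x_\beta,k)=\frac1{8m}\min_{j\le m}(1-4\bar\varepsilon_j). \tag{3}
$$

Apply Lemma 3 to $G(W_\alpha,x_\beta)$, and let $c_{i,T}$ be the coefficients of $g_i$. Averaging $g$ could destroy separation. We therefore freeze a few coordinates, after which $g$ concentrates. Put

$$
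\iota_l=\sum_i\sum_{T\ni l}|c_{i,T}|2^{-|T|/2},\qquad K=\{l:\iota_l>\ell^{-1/2}\}.
$$

Since $s2^{-s/2}\le2$ for $s\ge0$, we have $\sum_l\iota_l\le2bM$ and $|K|\le2bM\sqrt\ell$.

Given $t\in[-1,1]^m$, set $\varepsilon_l=0$ on $K$. For $l\in I_j\setminus K$, let the $\varepsilon_l$ be independent Bernoulli variables with mean $(1-t_j)/4\le1/2$. Then

$$
\bar P_i(t):=\mathbb E\,g_i(\varepsilon)=\sum_{T\cap K=\emptyset}c_{i,T}\prod_{j=1}^m\Big(\frac{1-t_j}4\Big)^{|T\cap I_j|}. \tag{4}
$$

The monomials indexed by $T$ and $T'$ have zero covariance unless they share a coordinate outside $K$. Their covariance is always at most $2^{-|T|/2}2^{-|T'|/2}$ in absolute value. Therefore

$$
\operatorname{Var}g_i(\varepsilon)\le\sum_{l\notin K}\iota_l^2\le2bM\ell^{-1/2}.
$$

Also, $1-4\bar\varepsilon_j$ has mean within $2|K|/\ell$ of $t_j$ and variance at most $4/\ell$.

These bounds tend to zero uniformly in $t$. By Chebyshev's inequality, we can fix $\ell$ so that every $t$ has an outcome $\varepsilon$ with

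$$
|g_i(\varepsilon)-\bar P_i(t)|\le1/8\quad(i\in[b]),\qquad|1-4\bar\varepsilon_j-t_j|\le\delta/2\quad(j\in[m]).
$$

By Lemma 3, some $(\alpha,\beta)$ with this equality pattern satisfies $|G_i(W_\alpha,x_\beta)-\bar P_i(t)|\le1/4$ for all $i$. By (3), its margin is at least $\gamma$ if $\min_jt_j\ge\delta$, and at most $-\gamma$ if $\min_jt_j\le-\delta$. So $\bar P(t)$ and $\bar P(t')$ are $\frac34$-opposed for $t,t'$ as in the statement.

The product in (4) has $\|\cdot\|_1$ at most $2^{-|T|}$. Deleting the terms with $|T|>D$ thus changes $\bar P_i$ by at most $M2^{-D}\le1/8$ on the cube, and leaves a polynomial of norm at most $M$. Finally, add $\pm1/8$ so that the constant term moves away from zero. The result is $P_i$. ∎

## 6 Lower bound on the bag size

### 6.1 Simultaneously dominant monomials

We first compare coefficients with values in one variable.

**Lemma 5.** Let $f_1,\dots,f_b$ be nonzero real univariate polynomials whose degrees sum to at most an integer $\Delta\ge1$. Let $\tau=\Delta^{-3}$ and $0<\delta\le\min(\tau,1/2)$. If $c_i$ is the coefficient of $t^{a_i}$ in $f_i$, then

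$$
\prod_i|c_i|\tau^{a_i}\le e^9\max_{r\in[\delta,1]}\prod_i|f_i(r)| .
$$

*Proof.* Write $F=\prod_if_i=A\prod_\zeta(t-\zeta)$ and $R=\Delta^{-2}$. Expanding each $f_i$ in its roots bounds the left side by

$$
|A|\prod_\zeta(|\zeta|+\tau)\le(1+1/\Delta)^\Delta\,|A|\prod_\zeta\max(|\zeta|,R)\le e\max_{|z|=R}|F(z)| .
$$

The last step is Jensen's formula, which identifies $|A|\prod_\zeta\max(|\zeta|,R)$ with the geometric mean of $|F|$ on the circle.

Let $\|\cdot\|$ be the maximum norm on $[\delta,1]$. Markov's inequality gives $\|p'\|\le2\Delta^2\|p\|/(1-\delta)$ for $\deg p\le\Delta$. Hence $|F^{(s)}(\delta)|\le(4\Delta^2)^s\|F\|$. On the circle we have $|z-\delta|\le2R$, so Taylor's formula gives $|F(z)|\le e^8\|F\|$. ∎

The next lemma is the main tool. After a few variables are fixed to positive values, every polynomial of a family has the sign of a monomial, at one common choice of magnitudes. We write $\sigma r$ for the coordinatewise product.

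**Lemma 6.** Let $P_1,\dots,P_b$ be real polynomials in $m$ variables, of degree at most $D\ge1$, with $0<\|P_i\|_1\le A|P_i(0)|$. For $\delta>0$, put

$$
\tau=(bD)^{-3},\qquad\lambda=\ln(4m),\qquad L=\ln(\tau/\delta),
$$

and assume $L\ge\max(4\lambda,36)$. Then there are a set $J\subseteq[m]$, a point $r\in[\delta,1]^m$ and exponents $a_i\in\mathbb Z_{\ge0}^{[m]\setminus J}$ such that

$$
|J|\le\frac{8\lambda b\ln A}{L^2},
$$

and, for every $i$ and every $\sigma\in\{\pm1\}^m$ that equals $1$ on $J$,

$$
\operatorname{sign}P_i(\sigma r)=\operatorname{sign}P_i(r)\prod_{j\notin J}\sigma_j^{a_{ij}} .
$$

*Proof.* Let $\eta(s)=Ls-\lambda s^2$ for real $s\le L/(2\lambda)$, and let $\eta(s)=L^2/(4\lambda)$ for larger $s$. Put

$$
\theta(s)=s\ln\tau-\eta(s),\qquad\kappa=L^2/(8\lambda).
$$

The function $\theta$ is convex and differentiable, and $\theta(0)=0$. For $s\ge0$ we have $\theta(s)\le0$ and $\ln\delta\le\theta'(s)\le0$.

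A *state* consists of a set $J\subseteq[m]$, values $r_j\in[\delta,1]$ for $j\in J$, and exponents $a_i\in\{0,\dots,D\}^{[m]\setminus J}$ for $i\in[b]$. Substitute $t_j=r_j$ for $j\in J$, and let $c_i(a)$ be the coefficient of $t^a$ in what remains of $P_i$. With $n_j=\sum_ia_{ij}$, the value of the state is

$$
V=e^{-\kappa|J|}\prod_i|c_i(a_i)|\prod_{j\notin J}e^{\theta(n_j)} .
$$

By compactness, we can choose a state of maximal value.

*Step 1: $J$ is small.* The state with $J=\emptyset$ and all exponents zero has value $\prod_i|P_i(0)|$. Hence

$$
0<\prod_i|P_i(0)|\le V\le e^{-\kappa|J|}\prod_i\|P_i\|_1 .
$$

This gives $\kappa|J|\le b\ln A$. It also shows that every $c_i(a_i)$ is nonzero.

*Step 2: the remaining exponents are small.* Fix $j\notin J$. In the substituted $P_i$, let $f_i(t_j)$ be the coefficient of $\prod_{j'\notin J\cup\{j\}}t_{j'}^{a_{ij'}}$. Its coefficient of $t_j^{a_{ij}}$ is $c_i(a_i)$. Lemma 5, with $\Delta=bD$, gives $r'\in[\delta,1]$ with

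$$
\prod_i|f_i(r')|\ge e^{-9}\tau^{n_j}\prod_i|c_i(a_i)| .
$$

Moving $j$ into $J$ with the value $r'$ multiplies $V$ by at least $e^{\eta(n_j)-\kappa-9}$. By maximality and $L^2\ge144\lambda$,

$$
\eta(n_j)\le\kappa+9\le\frac{3L^2}{16\lambda}=\eta\Big(\frac L{4\lambda}\Big).
$$

Thus $n_j\le L/(4\lambda)$, and so $n_j+1\le L/(2\lambda)$.

*Step 3: the chosen monomials dominate.* For $j\notin J$, set $r_j=e^{\theta'(n_j)}\in[\delta,1]$. The function

$$
d\mapsto\theta(n_j+d)-\theta(n_j)-d\ln r_j
$$

is convex and vanishes at $0$. By Step 2, it equals $\lambda$ at $d=\pm1$. It is therefore at least $\lambda|d|$ at every integer $d$.

Compare the maximal state with the state in which one exponent $a_i$ is replaced by $a$. This yields

$$
|c_i(a)|\,r^a\le|c_i(a_i)|\,r^{a_i}\,e^{-\lambda\sum_j|a_j-a_{ij}|}.
$$

Moreover,

$$
\sum_{d\in\mathbb Z^m\setminus\{0\}}e^{-\lambda\sum_j|d_j|}=\Big(1+\frac2{4m-1}\Big)^m-1\le e^{2/3}-1<1 .
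$$

At each point $\sigma r$ in the statement, the term $c_i(a_i)t^{a_i}$ is thus larger in absolute value than all the other terms together. It determines the sign of $P_i$. ∎

### 6.2 Bag size and norm

**Theorem 7.** Let $1\le b<m\le\min(k-1,\gamma^{-1/10})$. Every separating family of size $b$ and cost $M$, and hence every reformulation with bag size $b$ and cost $M$, satisfies

$$
\ln M\ge\frac{m-b}{64\,b\ln(4m)}\,\Gamma^2 .
$$

*Proof.* We may assume $\ln M\le(m/b)\Gamma^2$, since otherwise there is nothing to prove. Take $\delta$, $D$ and the $P_i$ from Lemma 4. For small $\gamma_0$ we have $bD\le2m\Gamma^2$. In the notation of Lemma 6,

$$
L\ge\Gamma-\ln(16m)-3\ln(2m\Gamma^2)\ge0.6\Gamma-6\ln\Gamma-\ln128\ge\Gamma/2 .
$$

Also $4\lambda\le0.4\Gamma+4\ln4\le\Gamma/2$ and $36\le\Gamma/2$. Thus Lemma 6 applies with $A=16M$.

Suppose that $m-|J|>b$. The conditions $\prod_{j\notin J}\sigma_j^{a_{ij}}=1$ are $b$ homogeneous linear equations over $\mathbb F_2$ in more than $b$ unknowns. They have a solution $\sigma$ with a negative coordinate. Then $P(r)$ and $P(\sigma r)$ have identical signs, although they are $\frac12$-opposed by Lemma 4. This contradiction shows that

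$$
m-b\le|J|\le\frac{32\,b\ln(4m)\ln(16M)}{\Gamma^2}.
$$

It remains to absorb the constant $16$. Apply Lemma 4 to $t=\delta\mathbf 1$ and $t'=-\delta\mathbf 1$. For some $i$,

$$
1\le|P_i(t)-P_i(t')|\le2\delta\|P_i\|_1\le4\delta M.
$$

Since $\delta\le16\gamma^{9/10}$, we get $M\ge16$ for small $\gamma_0$. Hence $\ln(16M)\le2\ln M$. ∎

Theorem 7 with $m=k-1$ and Proposition 1 with $s=\lceil m/b\rceil$ prove (1). Solving for the bag size answers our question.

**Corollary 8.** Let $m=k-1\le\gamma^{-1/10}$, $M\ge\sqrt2/\gamma$ and $u=\ln M/\Gamma^2$. The least bag size $b^*$ attainable with cost $M$ satisfies

$$
\max\Big\{1,\frac m{1+64u\ln(4m)}\Big\}\le b^*\le C\Big(1+\frac{m\ln(2+u)}{1+u}\Big).
$$

The two sides differ by a factor $O(\ln^2k)$. If $64um\ln(4m)\le1$, then $b^*=k-1$ exactly.

*Proof.* We have $b^*\le m$ by [14]. The lower bound and the last assertion follow from Theorem 7.

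For $u$ below a large absolute constant, the upper bound follows from $b^*\le m$. For larger $u$, apply Proposition 1 with $s=\min(m,\lfloor cu/\ln u\rfloor)$, where $c>0$ is a small absolute constant, and use $\ln k\le\Gamma$.

For the ratio, note that $\ln(2+u)=O(\ln k)$ when $u\le m^2$, and that the upper bound is $O(1)$ otherwise. ∎

## 7 Comparison with the existing bounds

Table 1 shows the logarithm of the cost for $k-1\le\gamma^{-1/10}$. In the last column, $\tilde\Theta$ hides powers of $\log k$ only.

**Table 1: The logarithm of the cost of a reformulation.**

| Bag size | Earlier upper bound | This paper |
|---|---|---|
| $b=k-1$ | $\Gamma+O(1)$ [14] | no smaller bag attains $o(\Gamma^2)$ for fixed $k$ |
| $2\le b\le k-2$, $k$ fixed | $\tilde O(\Gamma^2)$ [3] | $\Theta(\Gamma^2)$ |
| $b\le(k-1)/2$ | $\tilde O(k\Gamma^2)$ [3] | $\tilde\Theta((k/b)\Gamma^2)$ |

For $b=1$ and fixed $k$, quasi-polynomial lower bounds are familiar from [5, 13]. We know of no earlier superpolynomial lower bound for $b\ge2$ and fixed $k$.

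Such a bound does not follow from the case $b=1$ by merging instances. The method of [2] turns a bag of cost $M$ into one instance of cost $\exp(O_b(\ln^2M))$. A lower bound $\exp(\Omega(\Gamma^2))$ for one instance then gives only $\ln M=\Omega(\Gamma)$.

## 8 Discussion

### 8.1 Generality of the lower bound

*Other pooling rules.* Theorem 7 also applies when a bag is scored by its $j$-th smallest instance score, for example its median. Indeed, $b-j+1$ scores that are at least $1$ and $j$ scores that are at most $-1$ must share an index. The scores therefore form a separating family.

*MIL itself.* Any margin-preserving replacement of bags of size $m$ by bags of size $m-1$ can be composed with the reformulation of [14]. It must therefore have superpolynomial cost. Thus, at polynomial cost, the expressive power of MIL grows strictly with each additional instance.

*Top-rank learning.* The other reformulation in [14], with bags $\{x^--x^+:x^-\in S^-\}$, behaves differently. For a fixed negative sample $S^-$, the margin is the inner product of $(w,-\max_{x^-\in S^-}\langle w,x^-\rangle)$ with $(x^+,1)$. One instance suffices, at a constant factor in cost.

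### 8.2 Finite-dimensional case

Our proof uses only countably many finitely supported inputs and hypotheses. If reformulations of cost $M$ existed on $\mathbb R^N$ for every $N$, a diagonal limit of their Gram matrices would give one on this countable set. Every cost excluded by Theorem 7 is therefore excluded in some finite dimension. We have no useful bound on that dimension.

### 8.3 Remaining gaps

The two sides of (1) differ by a factor $O(\log^2k)$ for $b\le(k-1)/2$. For $b$ close to $k-1$, they agree in their dependence on $\gamma$, but not on $k$.

For arbitrarily many classes and cost $\gamma^{-a}$, with $a\ge2$ fixed, Theorem 7 and Proposition 2 place the least bag size between $\Omega(\min(k,\gamma^{-1/10}))$ and $O(\min(k,\gamma^{-2}))$. We do not know the correct exponent.

## 9 Conclusion

For a fixed number of classes, every instance in Suehiro's multi-class bag is needed if the norm is to stay polynomial in the inverse margin. For $k-1\le\gamma^{-1/10}$, shrinking the bag by a factor $s\ge2$ costs $\exp(\tilde\Theta(s)\log^2(1/\gamma))$. Up to logarithms of $k$ in the exponent, no reformulation improves on merging the labels in groups.

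## References

[1] G. Averkov and L. Bröcker. Minimal polynomial descriptions of polyhedra and special semialgebraic sets. arXiv:1002.0921, 2010.

[2] R. Beigel, N. Reingold, and D. Spielman. PP is closed under intersection. *Journal of Computer and System Sciences*, 50, 1995.

[3] A. Beygelzimer, D. Pál, B. Szörényi, D. Thiruvenkatachari, C.-Y. Wei, and C. Zhang. Bandit multiclass linear classification: Efficient algorithms for the separable case. In *ICML*, 2019.

[4] M. Bun and M. Juvekar. UPP$^{\rm cc}$ is not closed under intersection. arXiv:2610.37634, 2026.

[5] M. Bun, N. S. Mande, and J. Thaler. Sign-rank can increase under intersection. In *ICALP*, 2019.

[6] Y. Fang, L. Hambardzumyan, N. Harms, and P. Hatami. No complete problem for constant-cost randomized communication. arXiv:2404.00812, 2024.

[7] M. Grötschel and M. Henk. The representation of polyhedra by polynomial inequalities. *Discrete & Computational Geometry*, 29, 2003.

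[8] W. K. Hayman. The local growth of power series: A survey of the Wiman–Valiron method. *Canadian Mathematical Bulletin*, 17, 1974.

[9] A. R. Klivans and R. A. Servedio. Learning intersections of halfspaces with a margin. *Journal of Computer and System Sciences*, 74, 2008.

[10] D. J. Newman. Rational approximation to $|x|$. *Michigan Mathematical Journal*, 11, 1964.

[11] K. Purbhoo. A Nullstellensatz for amoebas. *Duke Mathematical Journal*, 141, 2008.

[12] S. Sabato and N. Tishby. Multi-instance learning with any hypothesis class. *Journal of Machine Learning Research*, 13, 2012.

[13] A. A. Sherstov. The intersection of two halfspaces has high threshold degree. arXiv:0910.1862, 2009.

[14] D. Suehiro. An application of multiple-instance learning to estimate generalization risk. Preprint, 2019.

[15] D. Suehiro and E. Takimoto. Simplified and unified analysis of various learning problems by reduction to multiple-instance learning. In *UAI*, 2022.
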